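\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\B}{\mathscr{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf A Large Closed Queueing Network with Multiple Customer Classes and
Non-degenerate Bottlenecks: Cutoff of the Non-stationary Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The paper determines how long the non-stationary regime lasts in a
closed network of $N$ units that circulate between exponential infinite-server
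stations, one for each customer class, and FIFO stations with autonomous
service. The topology is arbitrary, and there may be any positive number of
bottlenecks. We assume that the $n$th service instant of a station deviates from
linear growth by $o(n/\log n)$, and that the bottlenecks are non-degenerate: each
holds a queue of order $N$, and their vectors of input rates are linearly
independent. Then the worst-case dependence on the initial state, measured in
total variation, drops from 1 to 0 at time $(\log N)/(2\gamma)$. Here $-\gamma$
is the largest real part of a zero of an explicit entire function. The same
holds, with a second explicit constant, when all units are distinguishable. For
the Markovian network this gives cutoff in the convergence to the product-form
distribution; if linear independence alone fails, that convergence takes a time
at least of order $N$.
\end{abstract}

\section{Introduction}

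\subsection{Description of the model and motivation}

We work with the client/server network of Abramov \cite{A04}. It has $r$
\emph{server stations}, each with infinitely many servers, and $k$ single-server
\emph{client stations}. There are $N$ units, of which $N_i$ form class $i$ and
belong to server station $i$. A unit staying at server station $i$ moves to
client station $j$ at rate $\lambda_{i,j}\ge0$, independently of the other units.
No row and no column of the matrix $(\lambda_{i,j})$ is zero.

At a client station the units queue in order of arrival (FIFO). The service is
autonomous in the sense of Borovkov \cite{Bor}: numbers
$0<\sigma_{j,1}<\sigma_{j,2}<\cdots$ are given, and at each instant
$\sigma_{j,n}/N$ the unit at the head of queue $j$, if there is one, goes back to
its server station. The first assumption is the following.

\begin{itemize}
\item (A1) $N_i/N\to\alpha_i>0$ as $N\to\infty$, and
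$\sigma_{j,n}=n/\mu_j+o(n/\log n)$ as $n\to\infty$, where $0<\mu_j<\infty$.
\end{itemize}

The service instants are treated as deterministic. If they are random,
independent of the server stations, and satisfy (A1) almost surely, the results
apply to almost every realization. This covers i.i.d.\ intervals with a finite
moment of order $1+\varepsilon$, and strictly stationary intervals with
$\operatorname{Var}\sigma_{j,n}=O(n^{2-\varepsilon})$.

Put $\varrho_j=\mu_j^{-1}\sum_i\lambda_{i,j}\alpha_i$. When several $\varrho_j$
exceed 1, the stations that remain congested are found from the equations
\begin{equation}\label{eq}
x_i\Big(1+\sum_j\lambda_{i,j}w_j\Big)=\alpha_i,\qquad w_j\ge0,\qquad
\sum_i\lambda_{i,j}x_i\le\mu_j\ \text{ with equality if }w_j>0 .
\end{equation}
Here $Nx_i$ stands for the population of server station $i$, and $w_j$ for the
waiting time at client station $j$. These are the conditions for $w$ to minimize
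the convex function
$\sum_j\mu_jw_j-\sum_i\alpha_i\log(1+\sum_j\lambda_{i,j}w_j)$ over $\R_+^k$. So a
solution exists, and $x$ is unique by strict concavity of the logarithm. We write
$\nu_{i,j}=\lambda_{i,j}x_i$ and call
$\B=\{j:\sum_i\nu_{i,j}=\mu_j\}$ the set of \emph{bottleneck stations}. They are
\emph{non-degenerate} if the next two assumptions hold.

\begin{itemize}
\item (A2) $\B\ne\emptyset$, and \eqref{eq} has a solution with $w_j>0$ for all
$j\in\B$.
\item (A3) The vectors $(\lambda_{1,j},\dots,\lambda_{r,j})$, $j\in\B$, are
linearly independent.
\end{itemize}

Under (A3) the solution $w$ is unique. Both assumptions hold for almost every
vector $\mu$ for which $\max_j\varrho_j>1$. Indeed, if (A3) fails, then
$(\mu_j)_{j\in\B}$ lies in a proper subspace. If $w_j=0$ for some $j\in\B$, then
$x$ is unchanged by the removal of station $j$, so that
$\mu_j=\sum_i\lambda_{i,j}x_i$ is a function of the other parameters.

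In the application proposed in \cite{A04} the units are records of a distributed
database. Anyone who measures or simulates such a system must decide when the
effect of a start-up or a disturbance has disappeared. Queue-lengths alone do not
answer this question. A long FIFO queue stores the class composition of its past
input and replays it to the server stations, which feed it back into the queues.
We ask when the whole state, including the order inside the queues, becomes
independent of the initial state.

\subsection{The history of the question and the goal of the paper}

The non-stationary analysis of these networks goes back to Kogan and Liptser
\cite{KL}, who treated a Markovian network with one class and one bottleneck.
Abramov introduced autonomous service \cite{A00}, several classes \cite{A04}, and
a random environment with several bottlenecks for one class \cite{A08}. These
papers describe queue-lengths at a fixed time as $N\to\infty$.

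For several classes, the stationary product-form distribution \cite{BCMP} was
analysed asymptotically by Pittel \cite{Pit}, by Berger, Bregman and Kogan
\cite{BBK}, and by Anselmi, D'Auria and Walton \cite{ADW}. Optimization problems
such as the one behind \eqref{eq} appear there and in Massouli\'e and Roberts
\cite{MR}. The paper \cite{ADW} also proves that the fluid model of a closed
product-form network approaches equilibrium. For open FIFO fluid networks, Bramson
\cite{Bra} proved convergence by means of an entropy functional, which we adapt
in Section 3. None of these results gives the time at which the law of the
network becomes stationary.

An abrupt fall of the total variation distance is called \emph{cutoff}. For
density dependent Markov chains of fixed dimension, Barbour, Brightwell and
Luczak \cite{BBL,BBL2} locate it at the time when the deterministic displacement
reaches the size $\sqrt N$ of the fluctuations. We follow that principle.
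However, our state consists of words of length of order $N$, the linearized
dynamics has delays, and the fluctuations of the service may be much larger than
$\sqrt N$.

One station with distinguishable units resembles the top to bottom-$k$ shuffle,
whose mixing time was estimated by Goel \cite{Goe} and Jonasson \cite{Jon}. For
one bottleneck, the equation $g_i(z)=0$ below is a continuous form of the
single-card equation in \cite{Jon}. Cutoff has recently been proved for the
Rudvalis shuffle by Jiang \cite{Jia} and, with the use of entropy, for adjacent
transpositions on a cycle by Defant \cite{Def}. The idea of reducing labels to a
few colours is taken from Lacoin \cite{Lac}. In shuffles a single card performs a
Markov chain. In the network, the units change one another's waiting times, and
the rate $\gamma$ belongs to a collective motion.

Our goal is to prove cutoff, and to find its time, for every network satisfying
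(A1)--(A3). To our knowledge this is new even for the Markovian network with two
classes of different rates and one client station.

\subsection{The main result and the special cases}

The state $Z(t)$ consists of $k$ words. The $j$th word lists the classes of the
units in queue $j$ in their order, and contains only classes with
$\lambda_{i,j}>0$. With $\|\cdot\|_{\rm TV}$ denoting total variation distance,
put
$$
d_N(t)=\max_{Z_0,\widetilde Z_0}
\big\|\PP_{Z_0}\{Z(t)\in\cdot\}-\PP_{\widetilde Z_0}\{Z(t)\in\cdot\}\big\|_{\rm TV}.
$$
Let $d_N^*(t)$ be the same quantity for the \emph{labelled network}, in which
each unit has a name and the words list names. Both functions are non-increasing.

For $j\in\B$ let $\beta_{i,j}=\nu_{i,j}/\mu_j$, so that $\sum_i\beta_{i,j}=1$.
Define
\begin{align}
g_i(z)&=1+\sum_{j\in\B}\lambda_{i,j}\frac{1-e^{-zw_j}}{z},\notag\\
\chi(z)&=\prod_{i=1}^rg_i(z)\cdot
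\det\Big(z\delta_{j,l}+e^{-zw_l}\sum_{i=1}^r
\frac{\lambda_{i,j}\beta_{i,l}}{g_i(z)}\Big)_{j,l\in\B}.\label{chi}
\end{align}
These functions are entire. Let
$$
\gamma=-\max\{\re z:\chi(z)=0\},\qquad
\gamma_*=-\max\{\re z:\chi(z)g_1(z)\cdots g_r(z)=0\}.
$$

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}. Then $0<\gamma_*\le\gamma<\infty$, and for $c>0$
$$
\lim_{N\to\infty}d_N(c\log N)=
\begin{cases}1,&c<1/(2\gamma),\\ 0,&c>1/(2\gamma),\end{cases}
\qquad
\lim_{N\to\infty}d_N^*(c\log N)=
\begin{cases}1,&c<1/(2\gamma_*),\\ 0,&c>1/(2\gamma_*).\end{cases}
$$
\end{theorem}

In the \emph{Markovian network} the service instants form independent Poisson
processes of rates $\mu_jN$, and we average over them. We still assume
$N_i/N\to\alpha_i>0$. Then $Z$ is a finite irreducible Markov chain, whose
stationary law $\pi_N$ has product form \cite{BCMP}. Put
$\bar d_N(t)=\max_{Z_0}\|\PP_{Z_0}\{Z(t)\in\cdot\}-\pi_N\|_{\rm TV}$.

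\begin{corollary}\label{markov}
For the Markovian network under {\rm(A2)} and {\rm(A3)}, $\bar d_N(c\log N)$
tends to $1$ if $c<1/(2\gamma)$ and to $0$ if $c>1/(2\gamma)$. The same holds for
the labelled Markovian network with $\gamma_*$ in place of $\gamma$.
\end{corollary}

Given (A2), assumption (A3) is exactly what separates logarithmic from slow
convergence.

\begin{proposition}\label{slow}
If the Markovian network satisfies {\rm(A2)} but not {\rm(A3)}, then
$\bar d_N(t_N)\to1$ for every sequence $t_N=o(N)$.
\end{proposition}

For the network of \cite{A04} with an overloaded bottleneck the answer is
simpler.

\begin{corollary}\label{one}
Assume {\rm(A1)}, $\varrho_j<1$ for $j<k$, and $\varrho_k>1$. Then
Theorem~\ref{main} applies with $\B=\{k\}$, where $w_k$ is the positive root of
$\sum_i\alpha_i\lambda_{i,k}/(1+\lambda_{i,k}w_k)=\mu_k$, and
\begin{equation}\label{chione}
\chi(z)=\sum_{i=1}^r\beta_{i,k}(z+\lambda_{i,k})\prod_{l\ne i}g_l(z).
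\end{equation}
\end{corollary}

\begin{corollary}\label{equal}
In Corollary~\ref{one} let $\lambda_{i,k}=\lambda$ for all $i$. If $r=1$, then
$\gamma=\lambda$. If $r\ge2$, then $\gamma/\lambda$ depends only on $\varrho_k$,
and $\gamma/\lambda\sim2\pi^2\varrho_k^{-3}$ as $\varrho_k\to\infty$.
\end{corollary}

\subsection{Discussion of the main result on simple examples}

With one class and one bottleneck, $\gamma=\lambda=\varrho_k\mu_k$. This is the
exponent in the normalized queue-length
$q(t)=(1-1/\varrho_k)(1-e^{-\varrho_k\mu_kt})$ of \cite{KL,A00}.

Now divide the units into two classes with identical parameters. The total
queue-lengths do not change at all. Nevertheless, a block of units of one class
travels around the network as a wave, which spreads only during the stays at the
server station. By Corollary~\ref{equal}, under heavy overload the non-stationary
regime becomes about $\varrho_k^3/(2\pi^2)$ times longer. For $\varrho_k=10$,
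numerical solution gives $\gamma\approx0.0174\lambda$, so the factor is about 57.

If the rates $\lambda_{i,k}$ differ, the classes cannot be merged even for
queue-lengths. Jensen's inequality then gives $\mu_kw_k<1-1/\varrho_k$. Hence the
formula for $q(t)$, which is also stated in \cite{A04}, does not extend to FIFO
service with unequal rates. No result of \cite{A04} is used below.

The error $o(n/\log n)$ in (A1) cannot be replaced by $O(n/\log n)$. Along a very
sparse sequence of values of $N$, give each station $N$ additional service
instants in the time interval $[\varepsilon\log N,\varepsilon\log N+N^{-2}]$. The
resulting error is $O(n/\log n)$. With probability tending to 1 this burst
empties all the queues, and so erases the initial state.

The lower bounds concern the worst initial states; a particular state may be
forgotten sooner. We do not determine the width of the transition, and we do not
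treat critically loaded stations, which (A2) excludes.

\subsection{The structure of the paper}

Section 2 isolates a set of typical sample paths. Section 3 shows that on these
paths the normalized queue-lengths reach equilibrium and stay there. Section 4
proves that the difference of two copies of the network nearly satisfies a linear
delay equation. Section 5 studies the names of the units within one class.
Section 6 proves the results stated above. Two lemmas are proved in the
appendices.

\section{Arrival processes and regular paths}

Let $X_i(t)$ be the number of units at server station $i$. Let $Q_{i,j}(t)$ be
the number of class $i$ units in queue $j$, and let $A_{i,j}$ count their
arrivals. Put $Q_j=\sum_iQ_{i,j}$ and $A_j=\sum_iA_{i,j}$, and let $S_j$ count
the service instants of station $j$. The intensity of $A_{i,j}$ is
$\lambda_{i,j}X_i$. For any function $F$ we write $F(s,t]=F(t)-F(s)$, also when
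$s>t$. The letter $C$ denotes constants independent of $N$. ``With high
probability'' means with probability tending to 1, uniformly in the initial
states.

\begin{lemma}\label{conc}
Let $K$ be a counting process with intensity $\kappa(t)\le CN$. With high
probability, for all $0\le s\le t\le2N$,
\begin{equation}\label{reg}
\Big|K(s,t]-\int_s^t\kappa\Big|\le
\log N\Big(\int_s^t\kappa\Big)^{1/2}+\log^2N .
\end{equation}
\end{lemma}

\begin{proof}
By a time change \cite{Bre}, $K(t)=\Pi(\int_0^t\kappa)$ for a unit rate Poisson
process $\Pi$. By Bernstein's inequality, an increment of $\Pi$ with mean $u$
deviates from $u$ by more than $\frac12(\sqrt u\log N+\log^2N)$ with probability
at most $2\exp(-C^{-1}\log^2N)$. Sum over the $O(N^4)$ intervals with integer
endpoints in $[0,2CN^2+1]$, and use monotonicity of $\Pi$ for the others.
\end{proof}

The right-hand side of \eqref{reg} is $O(\sqrt N\log N)$ on intervals of bounded
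length. It is also at most
\begin{equation}\label{lin}
\frac1{\log N}\int_s^t\kappa+2\log^3N .
\end{equation}

We work up to a horizon $T_N=C_0\log N$, where the constant $C_0$ is as large as
needed. By (A1),
\begin{equation}\label{S}
S_j(s,t]=\mu_jN(t-s)+o(N)\quad\text{uniformly for }0\le s\le t\le2T_N,\ t-s\le1 .
\end{equation}
A sample path is called \emph{regular} if on $[0,2T_N]$ every $A_{i,j}$ satisfies
\eqref{reg}, and no arrival coincides with another arrival or with a service
instant. A path is regular with high probability. All estimates $o(\cdot)$ and
$O(\cdot)$ below are uniform over regular paths and over the times considered.

In the Markovian network we require in addition that every $S_j$ satisfy
\eqref{reg}. This implies \eqref{S}, even for the horizon $T_N=N$, which is used
only for Proposition~\ref{slow}.

\section{Asymptotic properties of the normalized queue-lengths}

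A \emph{complete fluid path} consists of Lipschitz functions $\xi_i\ge0$,
$q_{i,j}\ge0$ and measurable functions $d_{i,j}\ge0$, all defined on the whole
real line. Only pairs with $\lambda_{i,j}>0$ are considered. With
$a_{i,j}=\lambda_{i,j}\xi_i$ and $W_j=\mu_j^{-1}\sum_iq_{i,j}$, they satisfy,
almost everywhere,
\begin{gather}
\xi_i+\sum_jq_{i,j}=\alpha_i,\qquad q_{i,j}'=a_{i,j}-d_{i,j},\label{f1}\\
\sum_id_{i,j}\le\mu_j\ \text{ with equality where }W_j>0,\label{f2}\\
q_{i,j}(t)=\int_t^{t+W_j(t)}d_{i,j}(s)\dd s.\label{f3}
\end{gather}

\begin{lemma}\label{liouville}
Every complete fluid path is constant, and $(\xi,W)$ solves \eqref{eq}.
\end{lemma}

\begin{proof}
Let $\lambda_i=\sum_j\lambda_{i,j}$ and $\overline W=\max_j\mu_j^{-1}$, so that
$W_j\le\overline W$. Since $\xi_i'=\sum_jd_{i,j}-\lambda_i\xi_i$, relations
\eqref{f1} and \eqref{f3} give
$\xi_i(t+\overline W)\ge\alpha_ie^{-\lambda_i\overline W}$ for all $t$.

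Put $\theta_j=1+W_j'$. Almost everywhere, $\mu_j\theta_j=\sum_ia_{i,j}$ on
$\{W_j>0\}$ and $\theta_j=1$ on $\{W_j=0\}$. Hence $t\mapsto t+W_j(t)$ is
bi-Lipschitz, and
$$
\sum_ia_{i,j}\log\theta_j=\mu_j\theta_j\log\theta_j,\qquad
\sum_i(a_{i,j}-d_{i,j})=\mu_j(\theta_j-1).
$$
Differentiation of \eqref{f3} gives $d_{i,j}(t+W_j(t))\,\theta_j(t)=a_{i,j}(t)$.

Following Bramson \cite{Bra}, consider the bounded Lipschitz function
$$
H(t)=\sum_i\xi_i(t)\Big(\log\frac{\xi_i(t)}{x_i}-1\Big)
+\sum_{i,j}\int_t^{t+W_j(t)}d_{i,j}\log\frac{d_{i,j}}{\nu_{i,j}}\dd s .
$$
With $\phi(u)=u\log u-u+1\ge0$, the identities above yield
\begin{align*}
H'&=\sum_{i,j}\Big[(d_{i,j}-a_{i,j})\log\frac{a_{i,j}}{\nu_{i,j}}
+a_{i,j}\log\frac{a_{i,j}}{\nu_{i,j}\theta_j}
-d_{i,j}\log\frac{d_{i,j}}{\nu_{i,j}}\Big]\\
&=-\sum_{i,j}a_{i,j}\,\phi\Big(\frac{d_{i,j}}{a_{i,j}}\Big)-\sum_j\mu_j\phi(\theta_j)
\ \le\ -C^{-1}\sum_{i,j}(q_{i,j}')^2 .
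\end{align*}
Therefore $q_{i,j}'\in L^2(\R)$.

Take $t_n\to+\infty$, or $t_n\to-\infty$, along which all $q_{i,j}(t_n)$
converge. On windows of any fixed length around $t_n$, the functions $\xi$ and
$W$ converge uniformly to constants $\xi^\infty$ and $W^\infty$, and
$d_{i,j}\to\lambda_{i,j}\xi_i^\infty$ in $L^2$. By \eqref{f1}--\eqref{f3},
$(\xi^\infty,W^\infty)$ solves \eqref{eq}. Thus $\xi^\infty=x$ and
$H(t_n)\to-\sum_ix_i$. The monotone function $H$ has the same limit at both ends
of the line, so it is constant, and $q_{i,j}'=0$.
\end{proof}

Fix a solution $w$ as in (A2), and put $L=2+\max_jw_j$. We shall use the relation
\begin{equation}\label{rate}
A_{i,j}(s,s']=(\nu_{i,j}+o(1))N(s'-s)+O(\log^3N),\qquad s\le s'.
\end{equation}
Initial states are called \emph{prepared} if they arise as follows. Take
fictitious arrival streams $A_{i,j}$ on $[-L,0]$ that have no simultaneous points
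and satisfy \eqref{rate}. For $j\in\B$ let queue $j$ consist of the last
$N\mu_jw_j+o(N)$ arrivals to it. Let the other queues be empty.

\begin{lemma}\label{near}
Let $t_0=t_0(N)\to\infty$. On regular paths, uniformly for $t_0\le t\le T_N$, we
have $X_i(t)/N\to x_i$, and the distance from $(Q_j(t)/(\mu_jN))_j$ to the set of
solutions $w$ of \eqref{eq} tends to $0$. For prepared initial states this holds
with $t_0=0$.
\end{lemma}

\begin{proof}
Suppose that it fails along a sequence of paths and times $t_N\to\infty$, and move
the origin to $t_N$. By \eqref{reg} and \eqref{S}, the increments of the arrival
and departure processes over a bounded interval $(s,t]$ are at most
$CN(t-s)+o(N)$. After division by $N$, a subsequence therefore converges locally
uniformly on $\R$ to Lipschitz limits. They satisfy \eqref{f1} by \eqref{reg},
and \eqref{f2} by \eqref{S}. The units in queue $j$ at time $t$ are precisely
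those that leave at the next $Q_j(t)$ service instants, which gives \eqref{f3}.
This contradicts Lemma~\ref{liouville}.

For prepared states it remains to consider bounded $t_N$. We obtain a limit on
$[0,\infty)$ that starts at the equilibrium and, by \eqref{rate}, has
$d_{i,j}=\nu_{i,j}$ on $[0,w_j]$. Continued by the equilibrium to negative times,
it is a complete fluid path. So it is constant.
\end{proof}

From here to the end of Section 5 we assume (A2) and (A3).

\begin{lemma}\label{settled}
In both cases of Lemma~\ref{near} the following hold for $t_0\le t\le T_N$.
\begin{itemize}
\item[\rm(a)] $X_i(t)=Nx_i+o(N)$ and $Q_j(t)=N\mu_jw_j+o(N)$. A unit joining queue
$j$ at time $t$ stays there for a time $w_j+o(1)$.
\item[\rm(b)] Relation \eqref{rate} holds for $t-L\le s\le s'\le t$.
\item[\rm(c)] Queue $j$ consists of the arrivals in $(\tau,t]$ for some
$\tau=t-w_j+o(1)$.
\item[\rm(d)] There is a sequence $\varepsilon_N\to0$, common to all the paths,
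such that for $j\notin\B$
$$
Q_j(t)=\max\{A_j(s,t]-S_j(s,t]:\ (t-\varepsilon_N)^+\le s\le t\}.
$$
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Lemma~\ref{near}, the uniqueness of $w$, and \eqref{S}. If
$t_0\to\infty$, it also holds from time $t_0-L$. Then (b) follows from
\eqref{lin}. Queue $j$ consists of the last $Q_j(t)$ arrivals, so (a) and (b) give
(c). For $j\notin\B$ we have $Q_j=o(N)$ and $\sum_i\nu_{i,j}<\mu_j$, so the queue
cannot stay non-empty for longer than $o(1)$. In the prepared case it is also
empty at time 0. Finally, $Q_j(t)\ge A_j(s,t]-S_j(s,t]$ for all $s\ge0$. Equality
holds for $s=t$ if $Q_j(t)=0$, and otherwise for $s$ just before the current busy
period. This gives (d).
\end{proof}

Paths with properties (a)--(d) will be called \emph{settled from time $t_0$}.

\section{Comparison of two copies of the network}

Consider two paths settled from time $t_0$. The second is marked by a tilde, and
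$\Delta F=F-\widetilde F$. Put
$$
y_i=\Delta X_i,\qquad h_j=\Delta Q_j\ \ (j\in\B),\qquad v=(y,h),\qquad
\|v\|_t=\sup_{t-L\le s\le t}|v(s)|.
$$
For prepared states, $v$ will be prescribed on $[-L,0)$, and we set $S_j=0$
there. Let $b\ge\log^4N$. The paths are called \emph{$b$-close} if, for
$t_0\le t\le T_N$ and $t-L\le s\le s'\le t$,
\begin{equation}\label{close}
\Delta A_{i,j}(s,s']=\lambda_{i,j}\int_s^{s'}y_i+o(\|v\|_t)+O(b),\qquad
\Delta S_j(s,s']=O(b).
\end{equation}

We compare $v$ with the solutions of the linear system
\begin{equation}\label{sys}
\begin{aligned}
h_j'(t)&=\sum_i\lambda_{i,j}y_i(t),\qquad j\in\B,\\
y_i(t)&=-\sum_{j\in\B}\Big[\beta_{i,j}h_j(t)
+\int_{t-w_j}^t\Big(\lambda_{i,j}y_i(s)-\beta_{i,j}\sum_l\lambda_{l,j}y_l(s)\Big)\dd s\Big].
\end{aligned}
\end{equation}
For a constant vector $(y,h)$, the function $e^{zt}(y,h)$ solves \eqref{sys} if
and only if
\begin{equation}\label{char}
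g_i(z)y_i+\sum_{j\in\B}\beta_{i,j}e^{-zw_j}h_j=0,\qquad
zh_j-\sum_i\lambda_{i,j}y_i=0 .
\end{equation}
The determinant of \eqref{char} is $\chi(z)$. In particular, $\chi$ is entire.

\begin{lemma}\label{zeros}
The maxima defining $\gamma$ and $\gamma_*$ exist, and
$0<\gamma_*\le\gamma<\infty$.
\end{lemma}

The proof is in Appendix A. We fix a non-zero real solution
$v^\circ=(y^\circ,h^\circ)$ of \eqref{sys} that is the real part of an
exponential solution with $\re z=-\gamma$.

\begin{lemma}\label{approx}
Let the paths be $b$-close, and let $t_0\le t\le T_N$. Then $v$ satisfies the
second equation of \eqref{sys} up to an error $o(\|v\|_t)+O(b)$. The same is true
of the first equation integrated over $[s,t]$, where $\max(t_0,t-L)\le s\le t$.
Moreover, $\Delta Q_j(t)=o(\|v\|_t)+O(b)$ for $j\notin\B$.
\end{lemma}

\begin{proof}
A bottleneck queue is never empty, so
$h_j(s,t]=\Delta A_j(s,t]-\Delta S_j(s,t]$. With \eqref{close} this gives the
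first equation. The last assertion follows from \eqref{close} and
Lemma~\ref{settled}(d).

For any $j$ let $\tau$ and $\widetilde\tau$ be given by Lemma~\ref{settled}(c) for
the two paths. Then
\begin{equation}\label{fifo}
\Delta Q_{i,j}(t)=\Delta A_{i,j}(\tau,t]+\widetilde A_{i,j}(\tau,\widetilde\tau],
\qquad
\widetilde A_j(\tau,\widetilde\tau]=\Delta Q_j(t)-\Delta A_j(\tau,t].
\end{equation}
Since $|\widetilde A_{i,j}(\tau,\widetilde\tau]|\le|\widetilde A_j(\tau,\widetilde\tau]|$,
it follows that
\begin{equation}\label{lip}
|\Delta Q_{i,j}(t)|\le|\Delta A_{i,j}(\tau,t]|+|\Delta A_j(\tau,t]|+|\Delta Q_j(t)|.
\end{equation}
For $j\notin\B$ we have $t-\tau=o(1)$, so the right-hand side is
$o(\|v\|_t)+O(b)$. For $j\in\B$, relation \eqref{rate} gives
$$
\widetilde A_{i,j}(\tau,\widetilde\tau]
=(\beta_{i,j}+o(1))\widetilde A_j(\tau,\widetilde\tau]+O(b),
$$
and $\widetilde A_j(\tau,\widetilde\tau]=O(\|v\|_t+b)$ by \eqref{fifo}. Substitute
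this, \eqref{close} and $\tau=t-w_j+o(1)$ into \eqref{fifo}. Up to the stated
error, $\Delta Q_{i,j}(t)$ becomes the square bracket in \eqref{sys}. It remains
to note that $y_i=-\sum_j\Delta Q_{i,j}$.
\end{proof}

The deviation of the service instants from linear growth enters this lemma only
through the relative error. This is why the weak assumption (A1) is sufficient.

\begin{lemma}\label{decay}
Let $0<\eta<\gamma$, and let the paths be $b$-close. For large $N$ the following
hold.
\begin{itemize}
\item[\rm(a)] $\|v\|_t\le Ce^{-(\gamma-\eta)(t-t_0)}\|v\|_{t_0}+Cb$ for
$t_0\le t\le T_N$.
\item[\rm(b)] If $t_0=0$ and $v=Mv^\circ+o(M)$ on $[-L,0]$ for some $M=M(N)>0$,
then $\|v\|_t\ge C^{-1}Me^{-(\gamma+\eta)t}-Cb$ for all multiples $t\le T_N$ of
$2L$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathscr V$ be the space of bounded Borel functions from $[-L,0]$ to
$\R^{r+|\B|}$, with the supremum norm. Given a history in $\mathscr V$, system
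\eqref{sys} for $t>0$, with its first equation integrated from 0, is a linear
Volterra system with bounded kernels. It has a unique solution, which defines a
semigroup of bounded operators $U_t$ on $\mathscr V$. Put $T=2L$ and $U=U_T$. On
$(0,T]$ the solution is Lipschitz, with a constant bounded by a multiple of the
norm of the history. Hence $U$ is compact.

The complex eigenspace of a non-zero eigenvalue of $U$ is finite-dimensional, and
$U_t$ acts on it as a continuous semigroup. It therefore contains a common
eigenvector of all $U_t$, that is, an exponential solution. Conversely, every
exponential solution is an eigenvector. So the non-zero spectrum of $U$ is
$\{e^{zT}:\chi(z)=0\}$, and its spectral radius is $e^{-\gamma T}$.

Let $v_n\in\mathscr V$ be the segment of $v$ that ends at $t_0+nT$. By
Lemma~\ref{approx} and Gronwall's inequality, during the next $T$ units of time
$v$ differs from the solution with history $v_n$ by $o(1)\sup|v|+O(b)$. The
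supremum is over this period and the history. Absorbing the small term, we get
$\sup|v|\le C(\|v_n\|+b)$, and then
\begin{equation}\label{step}
\|v_{n+1}-Uv_n\|\le o(1)\|v_n\|+Cb .
\end{equation}
There is an equivalent norm in which $\|U\|\le e^{-(\gamma-\eta/2)T}$. Iterating
\eqref{step} in this norm proves (a).

For (b), write $\mathscr V=\mathscr V_1\oplus\mathscr V_2$. Here $\mathscr V_1$ is
the finite-dimensional spectral subspace of the eigenvalues of modulus
$e^{-\gamma T}$, and $\mathscr V_2$ is its invariant complement. Choose
$e^{-(\gamma+\eta)T}<\rho_2<\rho_1<e^{-\gamma T}$ with $\rho_2$ greater than the
spectral radius of $U$ on $\mathscr V_2$. In suitable equivalent norms, $U$
multiplies lengths by at least $\rho_1$ on $\mathscr V_1$ and by at most $\rho_2$
on $\mathscr V_2$. Let $a_n$ and $a_n'$ be the lengths of the two components of
$v_n$, and let $\rho=(\rho_1+\rho_2)/2$. By \eqref{step}, for large $N$,
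$$
a_{n+1}-a_{n+1}'\ge\rho_1a_n-\rho_2a_n'-o(1)(a_n+a_n')-Cb\ge\rho(a_n-a_n')-Cb .
$$
The history of $v^\circ$ lies in $\mathscr V_1$, so $a_0-a_0'\ge C^{-1}M$. Since
$\rho<1$, iteration proves (b).
\end{proof}

\section{The names of the units within one class}

The labelled network is obtained from a path of $Z$ as follows: at each arrival
of class $i$, the unit is chosen uniformly from those at server station $i$. In
this section we fix a regular path of $Z$ and a class $i$, and write $n=N_i$ and
$X=X_i$. We move the time origin to $\sqrt{\log N}$, so that Lemma~\ref{settled}
applies from time $-L$.

The path prescribes a list of \emph{visits} of class $i$ to the client stations,
each with a beginning and an end. Every visit lasts less than $L-1$. A
\emph{labelling} at time $t$ assigns distinct units to the visits in progress.
The uniform law on labellings is preserved in time. We write $D(\cdot\|\cdot)$
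for relative entropy, and $\Ent$ for relative entropy with respect to the uniform
law.

\begin{lemma}\label{moment}
Let $0<\gamma'<\gamma_*$. Fix the labelling at time $s$ and a set $G$ of units
that are then at the server station. Let $X_G(t)$ be the number of its members
that are there at time $t\ge s$. Then
$$
\E\big(X_G(t)-|G|X(t)/n\big)^2\le|G|+C|G|^2e^{-2\gamma'(t-s)} .
$$
\end{lemma}

The proof is in Appendix B.

\begin{lemma}\label{entropy}
Let $t=c'\log N$ with $c'>1/(2\gamma_*)$, and fix any labelling at time $0$. There
is an event $\mathscr E$, determined by the choices made before $t$, such that
$\PP(\mathscr E)\to1$ and, given $\mathscr E$, the labelling at time $t$ has
$\Ent=O(\log^2N)$.
\end{lemma}

\begin{proof}
Choose $\gamma'<\gamma_*$ with $2\gamma'c'>1$. For a small $\delta\in(0,1)$,
inspect the server station at the times $m\delta$, $m=0,\dots,R$, where
$R=\lfloor(t-L)/\delta\rfloor$. A unit receives colour $m$ at time $m\delta$ if
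this is the first inspection that finds it there. Let $G_m$ be the set of units
of colour $m$, and $n_m=|G_m|$.

A unit that has just returned leaves again before the next inspection with
conditional probability at most $C_1\delta$, for large $N$. Here $C_1$ does not
depend on $\delta$. A unit still without a colour after inspection $m$ has done
this on each of its first $\lfloor m\delta/L\rfloor$ returns. We fix $\delta$ with
$C_1\delta\le e^{-2\gamma'L}$, and obtain
\begin{equation}\label{sizes}
\E n_m\le CNe^{-2\gamma'm\delta}.
\end{equation}
Likewise, the event $\mathscr E$ that every unit receives a colour has
probability at least $1-CNe^{-2\gamma't}$, which tends to 1.

For each visit, record the colour of its unit if the unit has one when the visit
begins, and its name otherwise. Let $\mathscr H_s$ be the record up to time $s$.
Then $\mathscr H_{t-L}$ determines $\mathscr E$ and all the $G_m$. All sequences
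of choices are equally likely, and permuting the members of $G_m$ from time
$m\delta$ onwards does not change the record. Hence, given $\mathscr H_t$ and on
$\mathscr E$, all labellings at time $t$ that agree with the recorded colours are
equally likely.

Condition on $\mathscr H_{t-L}$ and suppose that $\mathscr E$ holds. We omit
empty colours, and put $p_m=n_m/n$ and $\widehat p_m(s)=X_{G_m}(s)/X(s)$. The
$J=n-X(t)$ visits in progress at time $t$ began at times $s_1<\dots<s_J$ in
$(t-L,t]$. Let $P$ be the conditional law of the sequence $\omega$ of their
colours. Let $\mathsf M(\cdot)$ denote the multinomial probability, with parameter
$p$, of a vector of counts. There are $n!/X(t)!$ labellings, and
$\prod_mn_m!/X_{G_m}(t)!$ of them have a given sequence $\omega$. So the density
of the labelling with respect to the uniform law is
$$
P(\omega)\frac{n!}{X(t)!}\prod_m\frac{X_{G_m}(t)!}{n_m!}
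=\frac{P(\omega)}{p^{\otimes J}(\omega)}\cdot
\frac{\mathsf M\big((n_m)_m\big)}{\mathsf M\big((X_{G_m}(t))_m\big)} .
$$
In the last fraction the numerator is at most 1. By \cite[Theorem 11.1.4]{CT},
the denominator is at least $(n+1)^{-R-1}\exp\{-X(t)D(\widehat p(t)\|p)\}$. Given
the whole past, the colour of the visit beginning at $s_a$ has law
$\widehat p(s_a-)$. By the chain rule and convexity, the conditional law of the
labelling therefore has $\Ent$ at most
$$
(R+1)\log(n+1)+\E\Big[\sum_{a=1}^JD(\widehat p(s_a-)\|p)
+X(t)D(\widehat p(t)\|p)\ \Big|\ \mathscr H_{t-L}\Big].
$$

Relative entropy is bounded by the chi-square distance, so
$$
D(\widehat p(s)\|p)\le\frac{n}{X(s)^2}\sum_m\frac{(X_{G_m}(s)-n_mX(s)/n)^2}{n_m}.
$$
Apply Lemma~\ref{moment} to the $m$th term, conditionally on the past at time
$m\delta$, and use \eqref{sizes}. For $t-L\le s\le t$ this gives
$$
\E\big[D(\widehat p(s)\|p);\mathscr E\big]
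\le\frac CN\sum_{m=0}^R\big(1+\E n_m\,e^{-2\gamma'(t-m\delta)}\big)=O(R/N).
$$
By convexity again, the law given $\mathscr E$ has $\Ent=O(R\log N)=O(\log^2N)$.
\end{proof}

To remove the remaining entropy we use an inequality of Bristiel and Caputo
\cite[Theorem 1.9]{BC}. Let $\sigma$ be a random permutation of $\{1,\dots,n\}$
with any law, and let $2\le\ell\le n$. Then
\begin{equation}\label{BC}
\binom n\ell^{-1}\sum_{|V|=\ell}\Ent(\sigma|_{V^c})
\le\Big(1-\frac{\log\ell!}{\log n!}\Big)\Ent(\sigma),
\end{equation}
where $\sigma|_{V^c}$ is the restriction of $\sigma$ to the complement of $V$.

\begin{lemma}\label{contract}
There is $\theta<1$ with the following property. For large $N$ and any law of the
labelling at time $t$, the value of $\Ent$ at time $t+L$ is at most $\theta$ times
its value at time $t$.
\end{lemma}

\begin{proof}
At time $t$ put the units at the server station in a uniformly random order.
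Together with the labelling, this gives a bijection $\sigma$ from $n$ places to
the $n$ units, with the same value of $\Ent$.

We generate the subsequent choices with the help of an auxiliary time. To each
place attach a sequence of independent unit exponential clocks, independent of
$\sigma$. The unit from that place uses one clock for each stay at the server
station. When a visit is to begin, the auxiliary time runs, for the units at the
server station, until one of their clocks expires. That unit is chosen. By lack
of memory the choices are uniform, and the auxiliary times they take are
independent exponential variables with means $O(1/N)$. There are $O(N)$ choices in
$(t,t+L]$. With high probability their total auxiliary time is therefore at most a
constant $C_2$.

Let $\ell=\lfloor ne^{-C_2}/2\rfloor$, and let $V$ be the set of the $\ell$ places
with the largest first clocks. This is a uniformly random set, and with high
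probability all these clocks exceed $C_2$. On the intersection of the two events,
no unit from $V$ begins a visit in $(t,t+L]$. All the earlier visits end by time
$t+L$. Given the clocks, the labelling at time $t+L$ is then the restriction of
$\sigma$ to a fixed ordered subset of $V^c$. Outside these events it is still a
restriction of $\sigma$. By convexity and \eqref{BC}, its $\Ent$ is at most
$(1-\log\ell!/\log n!+o(1))\Ent(\sigma)$. The factor tends to $1-e^{-C_2}/2$.
\end{proof}

\section{The proof of the main result and special cases}

\begin{proof}[Proof of Theorem~\ref{main}]
The inequalities for $\gamma$ and $\gamma_*$ are Lemma~\ref{zeros}. It remains to
prove the four limits.

\medskip
\emph{Upper bound for $d_N$.} Let $c>1/(2\gamma)$. Choose $\eta>0$ and
$0<\delta<1/8$ with $c(\gamma-\eta)>1/2+3\delta$. Put $t_0=\sqrt{\log N}$ and
$t_1=c\log N-L-1$.

Start two copies $Z$ and $\widetilde Z$ from arbitrary states. Let an arrival of
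class $i$ at station $j$ occur in both copies at rate
$\lambda_{i,j}\min(X_i,\widetilde X_i)$, in $Z$ alone at rate
$\lambda_{i,j}y_i^+$, and in $\widetilde Z$ alone at rate $\lambda_{i,j}y_i^-$.
Apply Lemma~\ref{conc} and \eqref{lin} to the last two streams. With high
probability the paths are settled from $t_0$ and $b$-close with $b=\log^4N$. Then
Lemma~\ref{decay}(a) gives $\|v\|_{t_1}\le N^{1/2-2\delta}$. By \eqref{close} and
Lemma~\ref{approx}, with $m=CN^{1/2-2\delta}$ we have, for all $i$ and $j$,
\begin{equation}\label{small}
|\Delta Q_j(t_1)|\le m,\qquad
\sup_{t_1-L\le s\le t_1}|\Delta A_{i,j}(s,t_1]|\le m .
\end{equation}
Moreover, in both copies all the queued units arrived after $t_1-L$.

If these conditions hold at time $t_1$, we let $Z$ evolve as before and change
the rule for $\widetilde Z$. It now copies the arrivals of $Z$, apart from the
following corrections. For each $j$ fix a class $i(j)$ with $\lambda_{i(j),j}>0$.
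While $\widetilde Q_j<Q_j$, additional units of this class join queue $j$ of
$\widetilde Z$ at rate $N^{1/2-\delta}$. While $\widetilde Q_j>Q_j$, arrivals of
this class at queue $j$ of $Z$ are left uncopied at rate $N^{1/2-\delta}$. We
restore the true dynamics of $\widetilde Z$ if some $X_i$ falls below $Nx_i/2$.
With high probability this does not happen before time $c\log N$.

Under the new rule $|\Delta Q_j|$ never increases, and each correction lowers it
by 1. So there are at most $m$ corrections at each station. With high probability
all $\Delta Q_j$ vanish from time $t_1+1$ onwards. By \eqref{lip} and
\eqref{small}, $|\Delta X_i|\le Cm$ as long as the rule is in force. In
particular $\widetilde X_i\ge Nx_i/3$, and all the prescribed moves are possible.

With high probability, the units queued in $Z$ at time $c\log N$ all arrived
after $t_1+1$. The two copies have had the same arrivals since then, and their
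queue-lengths agree. Hence $Z(c\log N)=\widetilde Z(c\log N)$ with high
probability.

It remains to estimate the effect of the change of rule. Let $\kappa_{i,j}$ be
the actual intensity of $\widetilde A_{i,j}$. It differs from
$\lambda_{i,j}\widetilde X_i$ by $O(N^{1/2-\delta})$, and only while the new rule
is in force. Let $\PP$ be the law of the pair up to time $c\log N$. Define $\PP'$
by multiplying the rate of each transition that includes a jump of
$\widetilde A_{i,j}$ by $\lambda_{i,j}\widetilde X_i/\kappa_{i,j}$. Under $\PP'$
the process $\widetilde Z$ is a true copy of the network. By Girsanov's formula
for point processes \cite[Chapter VI]{Bre} and the inequality
$\phi(u)\le(u-1)^2$,
$$
D(\PP\|\PP')=\E\int_{t_1}^{c\log N}\sum_{i,j:\,\lambda_{i,j}>0}
\lambda_{i,j}\widetilde X_i\,
\phi\Big(\frac{\kappa_{i,j}}{\lambda_{i,j}\widetilde X_i}\Big)\dd t=O(N^{-2\delta}).
$$
Here the integrand is zero when the new rule is not in force. Pinsker's
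inequality now shows that $d_N(c\log N)\to0$.

\medskip
\emph{Lower bound for $d_N$.} Let $c<1/(2\gamma)$. Choose $0<\eta<\gamma$ and
$\delta>0$ with $c(\gamma+\eta)<1/2-2\delta$. Put $M=N^{1-\delta}$ and
$b=\sqrt N\log^2N$, so that $b=o(M)$. Take fictitious streams on $[-L,0]$ with
$$
\widetilde A_{i,j}(s,0]=N\nu_{i,j}|s|+O(1),\qquad
A_{i,j}(s,0]=N\nu_{i,j}|s|+M\lambda_{i,j}\int_s^0y_i^\circ+O(1).
$$
They exist because $M=o(N)$. Let $\widetilde Z_0$ and $Z_0$ be the corresponding
prepared states with
$$
\widetilde Q_j(0)=\lfloor N\mu_jw_j\rfloor,\qquad
Q_j(0)=\lfloor N\mu_jw_j+Mh_j^\circ(0)\rfloor,\qquad j\in\B .
$$
All regular paths from these states are settled from time 0.

Consider first two regular paths from the same one of these states, and set $v=0$
on $[-L,0)$. They are $b$-close by \eqref{reg}. By Lemma~\ref{decay}(a), their
vectors $Y(t)=(X(t),(Q_j(t))_{j\in\B})$ differ by at most $Cb$ for all
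$t\le T_N$.

Now fix one regular path from $Z_0$ and one from $\widetilde Z_0$, and set
$v=Mv^\circ$ on $[-L,0)$. These paths are also $b$-close. We have
$h(0)=Mh^\circ(0)+O(1)$, and Lemma~\ref{approx} gives $y(0)=My^\circ(0)+o(M)$. By
Lemma~\ref{decay}(b), there is a time $s_N\in[c\log N,c\log N+3L]$ at which their
vectors $Y$ differ by at least $C^{-1}N^{1/2+\delta}$. This time is not random,
since the two paths were fixed.

As $b=o(N^{1/2+\delta})$, no state can be reached at time $s_N$ both by a regular
path from $Z_0$ and by a regular path from $\widetilde Z_0$. Therefore
$d_N(c\log N)\ge d_N(s_N)\to1$.

\medskip
\emph{Lower bound for $d_N^*$.} Divide each class into two halves, whose sizes
differ by at most 1. This gives a network with $2r$ classes, whose state is a
function of the labelled state. It has the same $w$ and $\B$, and satisfies
(A1)--(A3). In \eqref{chi} the matrix is unchanged, while every $g_i$ now occurs
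twice in the product. So its characteristic function is $\chi g_1\cdots g_r$, and
the bound just proved applies with $\gamma_*$.

\medskip
\emph{Upper bound for $d_N^*$.} Let $c>c'>1/(2\gamma_*)$. Condition on a regular
path of $Z$ and on the names at time $\sqrt{\log N}$. The labellings of different
classes then evolve independently. For each class apply Lemma~\ref{entropy}, and
then Lemma~\ref{contract} $O(\log\log N)$ times. Given $\mathscr E$, the value of
$\Ent$ becomes $o(1)$ before time $c\log N$, and it cannot increase later. By
Pinsker's inequality, the law of the labelled state at time $c\log N$ is within
$o(1)$ of the law obtained from $Z(c\log N)$ by assigning names uniformly. Hence
$d_N^*(c\log N)\le d_N(c\log N)+o(1)$. This tends to 0 because
$\gamma_*\le\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{markov}]
Poisson service instants satisfy (A1) almost surely. By convexity,
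$\bar d_N\le\E d_N$, where $d_N$ is computed given these instants. The upper bound
follows by dominated convergence, and so does the one for the labelled network.

The proof of the lower bound above applies to the Markovian network, because
regular paths have $\Delta S_j(s,s']=O(b)$. Thus, from $Z_0$ and from
$\widetilde Z_0$, the vector $Y(s_N)$ lies with high probability within $Cb$ of
two fixed points, which are at least $C^{-1}N^{1/2+\delta}$ apart. Also, from
$Z_0$ the vector $Y(T_N)$ lies with high probability within $Cb$ of a fixed point.
By the upper bound, the same is true of $Y$ under $\pi_N$. So at least one of the
two laws at time $s_N$ is at distance $1-o(1)$ from $\pi_N$, and $\bar d_N$ is
non-increasing. For the labelled network, divide the classes into halves as
before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{slow}]
Let $\mathscr K$ be the space of vectors $e\in\R^k$ that are supported on $\B$ and
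satisfy $\sum_j\lambda_{i,j}e_j=0$ for all $i$. It is non-zero, so \eqref{eq} has
infinitely many solutions $w$ that are positive on $\B$. Any two solutions differ
by an element of $\mathscr K$. Fix a solution $w$ positive on $\B$, and start from
a state prepared for it.

For $e\in\mathscr K$ we have $\sum_je_j\mu_j=\sum_{i,j}e_j\lambda_{i,j}x_i=0$.
Hence $\sum_je_jQ_j$, stopped when a bottleneck queue first becomes empty, is a
martingale. Its quadratic characteristic at time $t_N$ is $O(Nt_N)=o(N^2)$. By
Doob's inequality, up to the minimum of $t_N$ and the stopping time,
$\sum_je_j(Q_j(t)/N-\mu_jw_j)\to0$ in probability. The convergence is uniform in
$t$ and in bounded $e\in\mathscr K$.

By Lemma~\ref{near} with $T_N=N$, on regular paths
$Q_j(t)/N=\mu_jw_j'(t)+o(1)$ for some solution $w'(t)$ of \eqref{eq}. The choice
$e=w'(t)-w$ shows that $\sum_j\mu_j(w_j'(t)-w_j)^2\to0$ uniformly, in probability.
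So with high probability no bottleneck queue empties by time $t_N$, and
$Q_j(t_N)/N\to\mu_jw_j$ in probability.

Now take $m$ different solutions $w$ positive on $\B$, and disjoint neighbourhoods
of the points $(\mu_jw_j)_j$. Under $\pi_N$, the vector $(Q_j/N)_j$ lies in one of
these neighbourhoods with probability at most $1/m$. Therefore
$\liminf\bar d_N(t_N)\ge1-1/m$ for every $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{one}]
Since $x_i\le\alpha_i$, no $j<k$ belongs to $\B$. Since $\varrho_k>1$, we have
$w_k>0$. So (A2) and (A3) hold, and \eqref{eq} is the stated equation for $w_k$.
Formula \eqref{chione} follows from \eqref{chi}, because $\sum_i\beta_{i,k}=1$ and
$zg_i(z)+\lambda_{i,k}e^{-zw_k}=z+\lambda_{i,k}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{equal}]
Write $\varrho=\varrho_k$. Here $\lambda w_k=\varrho-1$ and
$\chi=(z+\lambda)g_1^{r-1}$. The zeros of $g_1$ are the points $\lambda\zeta$,
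where $\zeta\ne0$ and $(1+\zeta)e^{(\varrho-1)\zeta}=1$. A root with
$\re\zeta\ge-C\varrho^{-3}$ has $|1+\zeta|^2\le1+O(\varrho^{-2})$, and hence
$\zeta=O(1/\varrho)$. In this region the equation reads
$$
\varrho\zeta-\zeta^2/2+O(\zeta^3)=2\pi m\sqrt{-1},\qquad m\in\mathbb Z .
$$
For fixed $m$ and large $\varrho$ it has exactly one root there. This root is 0
for $m=0$, and otherwise $\re\zeta\sim-2\pi^2m^2\varrho^{-3}$. The largest real
part corresponds to $m=\pm1$.
\end{proof}

\section*{APPENDIX A}

\begin{proof}[Proof of Lemma~\ref{zeros}]
In each half-plane $\re z\ge-a$ we have $g_i(z)\to1$ and $\chi(z)/z^{|\B|}\to1$ as
$|z|\to\infty$. So such a half-plane contains only finitely many zeros. The
function $\chi$ is of exponential type. If it had no zeros, it would be of the
form $e^{a_1z+a_0}$, which contradicts its growth on the positive axis. It remains
to exclude zeros with $\re z\ge0$.

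Put $\Lambda_i=\sum_{j\in\B}\lambda_{i,j}$. First let $\re z\ge0$ and $z\ne0$, so
that $|z+\Lambda_i|>\Lambda_i$. Then
$zg_i(z)=z+\Lambda_i-\sum_{j\in\B}\lambda_{i,j}e^{-zw_j}\ne0$. Let $(y,h)$ solve
\eqref{char}, and put $f_i=y_i/x_i$ and $F_j=\sum_i\beta_{i,j}f_i$. Then
$zh_j=\mu_jF_j$ and
$$
(z+\Lambda_i)f_i=\sum_{j\in\B}\lambda_{i,j}e^{-zw_j}(f_i-F_j).
$$
If $f_i\ne0$, then $\Lambda_i>0$, and the Cauchy--Schwarz inequality gives
$\Lambda_i|f_i|^2<\sum_{j\in\B}\lambda_{i,j}|f_i-F_j|^2$. So $y\ne0$ would imply
$$
\sum_ix_i\Lambda_i|f_i|^2<\sum_{j\in\B}\mu_j\sum_i\beta_{i,j}|f_i-F_j|^2
\le\sum_{j\in\B}\mu_j\sum_i\beta_{i,j}|f_i|^2=\sum_ix_i\Lambda_i|f_i|^2 .
$$
Hence $y=0$ and $h=0$, and so $\chi(z)\ne0$.

For $z=0$ we have $g_i(0)\ge1$, and a real solution of \eqref{char} satisfies
$$
\sum_i\frac{g_i(0)y_i^2}{x_i}=-\sum_{j\in\B}\frac{h_j}{\mu_j}\sum_i\lambda_{i,j}y_i=0 .
$$
Thus $y=0$, and $\sum_{j\in\B}\lambda_{i,j}h_j/\mu_j=0$ for all $i$. By (A3),
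$h=0$.
\end{proof}

\section*{APPENDIX B}

\begin{proof}[Proof of Lemma~\ref{moment}]
We estimate the variance and the mean separately. Simultaneous ends of visits are
processed one at a time.

The variance is handled by a standard argument for exclusion processes
\cite[Chapter VIII]{Lig}. Let $f$ be a real function of the place of a unit, which
is the server station or a visit. Let $Pf$ be its expected value after one
transition. For two distinct units, the expected product of their values of $f$
after the transition is at most the product of their values of $Pf$. Indeed,
equality holds unless a visit begins while both units are at the server station.
In that case the difference is $(f(\text{server})-f(\text{visit}))^2/X^2\ge0$.
Backward induction shows that the events that two given units are at the server
station at time $t$ are negatively correlated. Hence
$\operatorname{Var}X_G(t)\le|G|$.

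For the mean, write the probability that a given member of $G$ is at the server
station as $u(t)X(t)/n$. Then $u(s)=n/X(s)\le C$. Set $u=0$ before time $s$. It is
enough to show that $|u(t)-1|\le Ce^{-\gamma'(t-s)}$.

The function $u$ does not change when a visit begins. A visit beginning at time
$t'$ carries our unit with probability $u(t'-)/n$. When it ends, at time $t''$,
\begin{equation*}
u(t'')=u(t''-)+\frac{u(t'-)-u(t''-)}{X(t'')}.\tag{B.1}
\end{equation*}
Let $O_t$ be the oscillation of $u$ on $[t-L,t]$. Each new value in (B.1) is a
convex combination of recent values, so $O_t$ is non-increasing for $t\ge s$. The
probabilities of all the places sum to 1, so the number 1 is also such a
combination. Thus $|u(t)-1|\le O_t$, and it suffices to find a constant $T'$ with
\begin{equation*}
O_{t+T'}\le e^{-\gamma'T'}O_t\tag{B.2}
\end{equation*}
for all large $N$.

Consider the delay equation
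\begin{equation*}
\bar u'(t)=\sum_{j\in\B}\lambda_{i,j}\big(\bar u(t-w_j)-\bar u(t)\big).\tag{B.3}
\end{equation*}
Its characteristic function is $zg_i(z)$. The root 0 is simple and corresponds to
constant solutions. All other roots have real part at most $-\gamma_*$. Fix
$\gamma'<\gamma''<\gamma_*$. By the spectral decomposition for linear delay
equations \cite[Chapter 7]{HV}, every solution whose continuous history takes
values in $[0,1]$ is within $C_3e^{-\gamma''t}$ of a constant at time $t$. Choose
$T'>2L$ with $2C_3e^{-\gamma''(T'-2L)}<e^{-\gamma'T'}$.

Suppose that (B.2) fails along a sequence $N\to\infty$. Recursion (B.1) is
invariant under affine changes of $u$. We may therefore move $t$ to 0, and assume
that $O_0=1$ and $0\le u\le1$ from time $-L$ onwards. The jumps of $u$ after time
0 are $O(1/N)$. By Lemma~\ref{settled}, the visits to station $j$ last $w_j+o(1)$,
and $N\nu_{i,j}a+o(N)$ of them end in an interval of bounded length $a$. Also
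$X=Nx_i+o(N)$. So along a subsequence $u$ converges uniformly on $[0,T']$ to a
Lipschitz function with values in $[0,1]$. Summing (B.1), we see that this
function satisfies (B.3) on $[L,T']$; stations outside $\B$ contribute nothing,
since their $w_j$ vanish. Its oscillation on $[T'-L,T']$ is less than
$e^{-\gamma'T'}$, which is a contradiction.
\end{proof}

\end{document}
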